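# TWO PATHS SUFFICE: A SHORT PROOF OF THE PROJECTED SOFT-Q COVERAGE–INFORMATION CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A curriculum generator built from an inexact soft-Q table should keep every program reachable and lose little information value. Anonymous (2026, Theorem 4.12) certifies both properties on a finite prefix tree. We prove that theorem, with its hypotheses and constants unchanged, from one telescoping identity. Evaluating the identity on two paths bounds the policy error by the Bellman residual, and averaging it proves optimality of the ideal policy. The proof needs no contraction, fixed-point theorem, variational formula, or estimate of the distance to the optimal table. A separate short argument improves the total-variation bound from $\tanh\frac{L\eta}{\alpha_{\min}(1-\gamma)}$ to $\tanh\frac{L\eta}{2\alpha_{\min}}$, where $\eta$ is the residual. This is the best bound that holds for all discounts.

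## 1 INTRODUCTION

A self-play generator writes programs token by token, using a table that solves its control problem only approximately. The main theorem of Anonymous (2026), henceforth *the source*, gives three guarantees for such a generator. Every completed program has a probability floor. The Bellman residual bounds the distance to the ideal program law. The information value is at least that of a comparator which ignores information, up to explicit errors.

The source first develops regularized control through a variational formula and a contraction. It then passes from residual to table error, from table error to normalizer error, and from normalizer error to policy error. We ask whether the residual can control the policy directly.

**One identity, two paths.** After the residual is subtracted, the discounted, temperature-weighted log-ratio of the actual and ideal policies has the same sum along all continuations of a prefix. Both policies are normalized, so one continuation has only nonnegative log-ratios and another has only nonpositive ones. Comparing such continuations bounds each token's log-ratio. The same identity, averaged, gives the information guarantee. Sections A.1 and A.2 contain the entire proof.

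**Refinements.** Two further results are not needed for that proof. Theorem 4.3 gives the optimal discount-free tracking constant. Corollary 4.4 recovers the source's direct certificate, its Theorem 4.14.

## 2 RELATED WORK

**Regularized control.** The source follows the operator approach of Geist et al. (2019). Our starting identity is path consistency, due to Nachum et al. (2017) and, with a reference policy, to Schulman et al. (2017) and Nachum et al. (2018). Its average is the known formula expressing suboptimality as a KL divergence (Mei et al., 2020). The source proves an averaged version with residuals in its Theorem E.1, but does not use it for Theorem 4.12. Our step is to apply the unaveraged identity to paths chosen by sign.

**Stability of Gibbs policies.** Comparing normalizers under a known table error is the usual method; see Dong et al. (2026, Lemma 1). Liu (2026) avoids summing worst-case errors through a martingale identity, to bound objective loss under sampled transitions. Hu et al. (2026) bound the terminal divergence of a generative flow network by its expected balance loss. We know of no proof of the present certificate besides the source's.

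**Likelihood ratios and total variation.** The implication $|\log(P/Q)|\le 2c\Rightarrow \mathrm{TV}(P,Q)\le\tanh c$ is standard in differential privacy (Kairouz et al., 2015), and we claim no novelty for its one-line derivation. Cohen & Fausti (2023, Theorem 5.1) prove $\mathrm{TV}\le\tanh(w/4)$ when the log-ratio has range $w$. With path consistency, their result gives Theorem 4.3 in the case of constant temperature and $\gamma=1$. Our proof of the general case combines two classical devices: a hyperbolic-cosine potential (as in Spencer, 1977) and the affinity bound on total variation (Le Cam, 1973).

## 3 FORMAL MODEL

The certificate concerns one frozen round, so we omit the round index and slow state.

### 3.1 Program paths and policies

**Definition 3.1 (Tree and terminal laws).** Legal prefixes form a finite tree with root $\varnothing$ and depth at most $L$. Write $|s|$ for the depth of $s$. A nonterminal $s$ has a nonempty set of legal actions, and action $a$ leads to $sa$. The leaves $u$ are the completed programs and the truncated paths. A completed program has length $\ell(u)$, counting `EOS`. Any padding after `EOS` consists of forced actions.

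For a policy $\sigma$, let $\mu_\sigma(s)$ be the product of its action probabilities from the root to $s$. On leaves this is a probability law, with expectation $\mathbb E_\sigma$. The reference $\pi_{\rm ref}$ is positive on legal actions, and $\pi_{\rm ref}(u)=\mu_{\pi_{\rm ref}}(u)$.

**Definition 3.2 (Discounted sums).** Fix $0<\gamma<1$. A *continuation from $s$* is a path $P=(s_0,a_0,\dots,s_n)$ from $s_0=s$ to a leaf. For a function $f$ of prefix–action pairs, set
$$\langle f\rangle_P=\sum_{k<n}\gamma^k f(s_k,a_k),\qquad S_n=\sum_{k<n}\gamma^k .$$
We identify a leaf with its path from the root.

### 3.2 Information scores and KL control

**Definition 3.3 (Scores).** Each leaf has an exact score $I$, an implemented score $\widetilde I$, and an error envelope $\delta$, with
$$0\le I\le I_{\max},\qquad |\widetilde I-I|\le\delta. \tag{1}$$
With $\Gamma(u)=\gamma^{|u|-1}$, put
$$\mathcal D(\sigma)=\mathbb E_\sigma[\Gamma I],\qquad \widetilde{\mathcal D}(\sigma)=\mathbb E_\sigma[\Gamma\widetilde I],\qquad \mathcal E(\sigma)=\mathbb E_\sigma[\Gamma\delta].$$

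The source's scores satisfy (1). There, $I$ is the mutual information of two finite variables, and $I_{\max}$ is at least the logarithm of the smaller alphabet size. The score $\widetilde I$ is a $\delta$-accurate estimate clipped to $[0,I_{\max}]$, and clipping cannot move it away from $I$.

**Definition 3.4 (Objective and comparator).** Let $\lambda_I>0$ and $\alpha(s)\ge\alpha_{\min}>0$. The reward $r(s,a)$ has return
$$\langle r\rangle_u=o(u)+\lambda_I\Gamma(u)\widetilde I(u),$$
where $o$ collects all other discounted rewards, terminal or intermediate. For any policy $\sigma$ and any positive policy $\sigma'$, define
$$\mathcal K(\sigma\|\sigma')=\mathbb E_\sigma\Big\langle\alpha\log\frac{\sigma}{\sigma'}\Big\rangle
=\mathbb E_\sigma\sum_{k<|u|}\gamma^k\alpha(s_k)\,\mathrm{KL}\big(\sigma(\cdot\mid s_k)\,\|\,\sigma'(\cdot\mid s_k)\big)\ge0 .$$
The full and ablated objectives are
$$J(\sigma)=\mathbb E_\sigma\langle r\rangle-\mathcal K(\sigma\|\pi_{\rm ref}),\qquad J_0=J-\lambda_I\widetilde{\mathcal D}.$$
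The comparator $\pi^0$ is any maximizer of $J_0$.

**Definition 3.5 (Actual and ideal curricula).** For a real table $q$, let $V_q=0$ at leaves, and elsewhere set
$$\begin{aligned}
V_q(s)&=\alpha(s)\log\sum_a\pi_{\rm ref}(a\mid s)e^{q(s,a)/\alpha(s)},\\
\pi_q(a\mid s)&=\pi_{\rm ref}(a\mid s)\,e^{(q(s,a)-V_q(s))/\alpha(s)},\\
d_q(s,a)&=q(s,a)-r(s,a)-\gamma V_q(sa).
\end{aligned}\tag{2}$$
The equation $d_q=0$ specifies each row in terms of deeper rows, so it has exactly one solution $q^\star$.

For the implemented table $q$, write $\pi=\pi_q$ and $\pi^\star=\pi_{q^\star}$, with laws $\mu$ and $\mu^\star$. Set
$$d=d_q,\qquad \eta=\|d\|_\infty,\qquad \varepsilon=\tfrac12\sum_u|\mu(u)-\mu^\star(u)|,\qquad \mathfrak G=J_0(\pi^0)-J_0(\pi^\star).$$
The source writes $r_t$ for $\eta$ and $\varepsilon_t^{\rm tr}$ for $\varepsilon$.

## 4 CORE THEOREMS AND PROOF SKETCHES

### 4.1 One identity, three guarantees

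**Lemma 4.1 (Path identity).** *For every table $q$ and every continuation $P$ from $s$,*
$$\Big\langle r+d_q-\alpha\log\frac{\pi_q}{\pi_{\rm ref}}\Big\rangle_P=V_q(s). \tag{3}$$

The sum telescopes; see Section A.1.

**Theorem 4.2 (Coverage–information certificate; source Theorem 4.12).** *Let $\|q\|_\infty\le C_Q$.*

(i) Support. *Every completed program $u$ in the tree satisfies*
$$\mu(u)\ge\pi_{\rm ref}(u)\exp\Big[-\sum_{k<\ell(u)}\frac{\max_bq(s_k,b)-q(s_k,a_k)}{\alpha(s_k)}\Big]\ge\pi_{\rm ref}(u)e^{-2C_Q\ell(u)/\alpha_{\min}}.$$

(ii) Tracking.
$$\varepsilon\le\tanh\frac{L\eta}{\alpha_{\min}(1-\gamma)}.$$

(iii) Information value.
$$\mathcal D(\pi)\ge\mathcal D(\pi^0)+\frac{\mathfrak G}{\lambda_I}-\mathcal E(\pi^\star)-\mathcal E(\pi^0)-I_{\max}\varepsilon .$$
*This remains true when $\varepsilon$ is replaced by the bound in (ii).*

*Proof idea.* Part (i) is read from (2). For (ii), compare (3) on a path that favors $\pi$ and a path that favors $\pi^\star$. For (iii), average (3). Full proof: Section A.2.

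**What the proof removes.** Part (i) and the rearrangement in (iii) were already immediate in the source, and we keep them. The supporting arguments change as follows.

| Required fact | Source argument | Argument here |
|---|---|---|
| $q^\star$ exists and is unique | Nonexpansiveness, contraction, Banach's theorem | Its definition, read from the leaves |
| $\pi^\star$ maximizes $J$ | Gibbs variational formula and dynamic-programming optimality | Average of (3) |
| Bound on $\lVert q-q^\star\rVert_\infty$ | Contraction | Not needed |
| Token log-ratio bound | Table error and normalizer comparison | (3) on two paths |
| Total-variation bound | Chord bound for a convex function | An identity for $\tanh$ |

### 4.2 Sharper tracking and the direct certificate

**Theorem 4.3 (Optimal discount-free tracking).** *For every table $q$,*
$$\varepsilon\le\tanh\frac{L\eta}{2\alpha_{\min}}. \tag{4}$$
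*For every $L,\gamma,\alpha_{\min}$ and $\eta>0$, some instance has $\varepsilon=\tanh\frac{S_L\eta}{2\alpha_{\min}}$. Hence no smaller function of $(L,\eta,\alpha_{\min})$ bounds $\varepsilon$ for all $\gamma<1$.*

*Proof idea.* Weight $\sqrt{\mu(s)\mu^\star(s)}$ by a hyperbolic cosine, chosen so that a prefix weighs no more than its children together. Then compare the root with the leaves. Full proof: Section A.3.

For the direct certificate, let $\mu^0=\mu_{\pi^0}$ and define
$$\Delta^0=J_0(\pi^0)-J_0(\pi),\qquad \omega=\max_u\langle d\rangle_u-\min_u\langle d\rangle_u,\qquad v=\mathrm{TV}(\mu,\mu^0),$$
$$E^\Delta=\sum_u|\mu(u)-\mu^0(u)|\,\Gamma(u)\delta(u),\qquad
\Xi=\min\Big\{2S_L\eta,\ \frac{\eta^2}{2\alpha_{\min}}\sum_{h<L}\gamma^hS_{L-h}^2\Big\}.$$

**Corollary 4.4 (Direct advantage; source Theorem 4.14).** *We have $\Delta^0=\mathcal K(\pi\|\pi^0)\ge0$ and*
$$\mathcal D(\pi)-\mathcal D(\pi^0)\ge\frac{\Delta^0+\max\{-\Xi,\ \mathcal K(\pi^0\|\pi)-\omega v\}}{\lambda_I}-E^\Delta .$$

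*Proof idea.* We follow the source's argument, with the two-path estimate in place of its backward error recursion. Full proof: Section A.4.

## 5 A FINITE-MODEL EXAMPLE

The source's Section H considers two programs with information $0$ and $\log2-h_2(0.02)$, where $h_2$ is binary entropy. The reference is uniform and there are no other rewards. The parameters are $L=2$, $\gamma=0.95$, $\alpha=0.4$, $\lambda_I=1$, $\delta=0.02$, $\eta=0.03$, and $I_{\max}=\log2$. Up to rounding, part (iii) reads
$$\mathcal D(\pi)\ge0.2827+0.0795-0.0380-\varepsilon\log2 .$$

| Tracking estimate | Upper bound on $\varepsilon$ | Lower bound on $\mathcal D(\pi)$ |
|---|---|---|
| Theorem 4.2(ii) | $\tanh3\approx0.9951$ | $-0.3655$ |
| Theorem 4.3 | $\tanh0.075\approx0.0749$ | $+0.2723$ |

The sharper constant makes the residual-based bound positive. It stays below $\mathcal D(\pi^0)\approx0.2827$, so it does not certify an advantage over the comparator. The source's direct certificate does so in this example.

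## 6 LIMITATIONS

The proofs use the finite deterministic tree on which the certificate is stated. We make no claim for stochastic transitions. Theorem 4.3 is optimal uniformly in $\gamma$, but need not be optimal at a fixed discount. We do not revisit the source's stochastic-approximation results, posterior bounds, or experiments.

## 7 CONCLUSION

The coverage–information certificate follows from path consistency and normalization of the policies. Two paths give the tracking bound, and one average gives the information bound. A potential on the same tree shows that the factor $1/(1-\gamma)$ in the tracking bound can be replaced by $1/2$.

## A COMPLETE PROOFS

### A.1 Proof of Lemma 4.1

By (2), the function in brackets takes the value $V_q(s_k)-\gamma V_q(s_{k+1})$ at $(s_k,a_k)$. The discounted sum telescopes, and $V_q$ vanishes at the final leaf. ∎

### A.2 Proof of Theorem 4.2

**Part (i).** An average is at most a maximum, so $V_q(s)\le\max_bq(s,b)$. Insert this in the formula for $\pi_q$ and multiply along $u$. Each gap $\max_bq(s_k,b)-q(s_k,a_k)$ is at most $2C_Q$.

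**Part (ii).** Put $\psi=\alpha\log(\pi/\pi^\star)$. Subtracting (3) for $q$ from (3) for $q^\star$ shows that $\langle\psi-d\rangle_P$ depends only on the prefix where $P$ starts. Both policies sum to one, so every row has an action with $\psi\ge0$ and an action with $\psi\le0$.

Fix actions $a,b$ at $s$. Let $P$ take $a$ and then only actions with $\psi\ge0$. Let $N$ take $b$ and then only actions with $\psi\le0$. Then
$$\psi(s,a)-\psi(s,b)\le\langle\psi\rangle_P-\langle\psi\rangle_N=\langle d\rangle_P-\langle d\rangle_N\le2S_{L-|s|}\,\eta. \tag{5}$$
Zero lies between the extremes of each row, so $|\psi|\le2\eta/(1-\gamma)$. Summing $\psi/\alpha$ over at most $L$ tokens gives $|\log(\mu/\mu^\star)|\le2c$ at every leaf, where $c=L\eta/(\alpha_{\min}(1-\gamma))$. Hence
$$|\mu-\mu^\star|=(\mu+\mu^\star)\tanh\Big|\tfrac12\log\frac{\mu}{\mu^\star}\Big|\le(\mu+\mu^\star)\tanh c .$$
Summing over leaves gives $\varepsilon\le\tanh c$.

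**Part (iii).** Average (3) for $q^\star$ over the paths of any policy $\sigma$:
$$J(\sigma)=\mathbb E_\sigma\Big\langle r-\alpha\log\frac{\pi^\star}{\pi_{\rm ref}}-\alpha\log\frac{\sigma}{\pi^\star}\Big\rangle=V_{q^\star}(\varnothing)-\mathcal K(\sigma\|\pi^\star). \tag{6}$$
Thus $J(\pi^\star)\ge J(\pi^0)$. Since $J=J_0+\lambda_I\widetilde{\mathcal D}$, this and (1) give
$$\mathfrak G/\lambda_I\le\widetilde{\mathcal D}(\pi^\star)-\widetilde{\mathcal D}(\pi^0)\le\mathcal D(\pi^\star)-\mathcal D(\pi^0)+\mathcal E(\pi^\star)+\mathcal E(\pi^0).$$
Finally, $0\le\Gamma I\le I_{\max}$ gives
$$\mathcal D(\pi^\star)-\mathcal D(\pi)\le I_{\max}\sum_u(\mu^\star(u)-\mu(u))_+=I_{\max}\varepsilon .$$
The last two displays prove (iii). Increasing $\varepsilon$ only lowers its right side. ∎

### A.3 Proof of Theorem 4.3

Let $\beta=1/(2\alpha_{\min})$, $W=V_q-V_{q^\star}$, and $\psi=\alpha\log(\pi/\pi^\star)$. By (2),
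$$|W(s)+\psi(s,a)|=|d(s,a)+\gamma W(sa)|\le\eta+|W(sa)|. \tag{7}$$

**Step 1: one row.** Fix a nonterminal $s$. Let $p=\pi(\cdot\mid s)$, $p^\star=\pi^\star(\cdot\mid s)$, and $\theta=\beta\alpha(s)-\frac12\ge0$. From $e^x\ge1+x$,
$$\sum_a\sqrt{p_ap^\star_a}\,e^{\beta\psi(s,a)}=\sum_ap_a(p_a/p_a^\star)^\theta\ge1+\theta\,\mathrm{KL}(p\|p^\star)\ge1 .$$
Exchanging $p$ and $p^\star$ gives the same lower bound with $-\psi$. Therefore, for every real $z$,
$$\cosh(\beta z)\le\sum_a\sqrt{p_ap^\star_a}\,\cosh\big(\beta(z+\psi(s,a))\big). \tag{8}$$

**Step 2: root to leaves.** Define
$$\Phi(s)=\sqrt{\mu(s)\mu^\star(s)}\,\cosh\big(\beta(|s|\eta+|W(s)|)\big).$$
In (8), take $z=W(s)\pm|s|\eta$, with the sign for which $|z|=|W(s)|+|s|\eta$. By (7), $|z+\psi(s,a)|\le|sa|\eta+|W(sa)|$. Multiplying (8) by $\sqrt{\mu(s)\mu^\star(s)}$ gives $\Phi(s)\le\sum_a\Phi(sa)$.

Since $W=0$ at leaves,
$$1\le\Phi(\varnothing)\le\sum_u\Phi(u)\le\cosh(\beta L\eta)\sum_u\sqrt{\mu(u)\mu^\star(u)}\le\cosh(\beta L\eta)\sqrt{1-\varepsilon^2}.$$
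The last step is Cauchy–Schwarz, using $\sum_u\min(\mu,\mu^\star)=1-\varepsilon$ and $\sum_u\max(\mu,\mu^\star)=1+\varepsilon$. Rearranging gives (4).

**Step 3: sharpness.** Take zero rewards and scores, and $\alpha\equiv\alpha_{\min}$. Then $q^\star=0$ and $\pi^\star=\pi_{\rm ref}$. Give the root two actions $\pm$, each followed by a forced path to depth $L$. On branch $\pm$, including its root action, set $q(s,a)=\pm\eta S_{L-|s|}$. Every residual is $\pm\eta$, because $S_n-\gamma S_{n-1}=1$.

Put $x=S_L\eta/\alpha_{\min}$ and choose $\pi_{\rm ref}(\pm\mid\varnothing)\propto e^{\mp x/2}$. Then $\pi(\pm\mid\varnothing)\propto e^{\pm x/2}$, so $\varepsilon=\tanh(x/2)$. As $\gamma\uparrow1$, this tends to the right side of (4). ∎

### A.4 Proof of Corollary 4.4

**Step 1: the comparator.** Subtract $\lambda_I\widetilde I(u)$ from the reward on the last edge of each leaf $u$. For this reward, (6) reads $J_0(\sigma)=\text{const}-\mathcal K(\sigma\|\bar\pi)$, with a positive policy $\bar\pi$. Hence $\mathcal K(\pi^0\|\bar\pi)=0$. Induction from the root gives $\pi^0=\bar\pi$, and so $\Delta^0=\mathcal K(\pi\|\pi^0)$.

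**Step 2: linear bounds.** Average (3) for $q$ under $\sigma$ and under $\pi$, and subtract:
$$J(\pi)-J(\sigma)=\mathcal K(\sigma\|\pi)+\mathbb E_\sigma\langle d\rangle-\mathbb E_\pi\langle d\rangle .$$
For $\sigma=\pi^0$, the right side is at least $\mathcal K(\pi^0\|\pi)-\omega v$, which is at least $-2S_L\eta$.

**Step 3: the quadratic bound.** Hoeffding's lemma (Hoeffding, 1963) states that $\log\mathbb Ee^X\le\mathbb EX+w^2/8$ when $X$ lies in an interval of length $w$. Apply it to $X=-\psi(s,a)/\alpha(s)$ with $a\sim\pi(\cdot\mid s)$. Here $\mathbb Ee^X=1$, and (5) bounds the range, so
$$\alpha(s)\,\mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi^\star(\cdot\mid s)\big)\le\frac{S_{L-|s|}^2\,\eta^2}{2\alpha_{\min}}.$$
By (6),
$$J(\pi)-J(\pi^0)\ge-\mathcal K(\pi\|\pi^\star)\ge-\frac{\eta^2}{2\alpha_{\min}}\sum_{h<L}\gamma^hS_{L-h}^2 .$$

**Step 4: information.** Insert the bounds of Steps 2 and 3 into
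$$\lambda_I\big[\widetilde{\mathcal D}(\pi)-\widetilde{\mathcal D}(\pi^0)\big]=\Delta^0+J(\pi)-J(\pi^0).$$
By (1), replacing $\widetilde{\mathcal D}$ with $\mathcal D$ changes the bracket by at most $E^\Delta$. ∎
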